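# One-way Communication and Linear Sketching at Equal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks how far the trade-off in Sanyal's "One-way Communication and Linear Sketching for Uniform Distribution" can be improved when the sketch may be barely longer than the message. Throughout, inputs are uniform and cost means the worst-case number of bits. Kannan, Mossel and Yaroslavtsev showed that a one-way protocol for $f^+(x,y)=f(x\oplus y)$ with error $\Theta(1/n)$ yields a linear sketch for $f$ with the same cost and error $1/3$. We show that the right threshold is $n^{-1/2+o(1)}$. We construct $n$-bit functions having a protocol with error $n^{-1/2+o(1)}$, while every sketch that uses at most $\sqrt n$ more bits has error above $\frac12-\frac1n$. Conversely, protocol error $1/(120\sqrt n)$ always suffices. We also show that if the error may grow by a factor $R\to\infty$, the best possible factor in the cost is $1+R^{-1+o(1)}$. The example comes from a binary code that has many light words but few of them in any large subspace, relative to the size of that subspace.

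---

We begin with the two measures being compared.

**Definition 1.** Let $f:\mathbb F_2^n\to\{+1,-1\}$. Then $D^{\to,U}_\epsilon(f^+)$ is the least $c$ such that some deterministic one-way protocol with at most $2^c$ messages computes $f(x+y)$ with error at most $\epsilon$ on uniform $x,y$. Likewise, $D^{lin,U}_\epsilon(f)$ is the least number of parities of a uniform $x$ from which $f(x)$ can be computed with error at most $\epsilon$.

Kannan, Mossel and Yaroslavtsev (arXiv:1611.01879, Theorem 1.4) proved $D^{lin,U}_{1/3}(f)\le D^{\to,U}_{\Theta(1/n)}(f^+)$. Sanyal (Theorem 8) reduced the loss in error to a constant by paying in cost:
$$D^{lin,U}_{2\epsilon/\Delta}(f)\le \frac{D^{\to,U}_\epsilon(f^+)}{\kappa(1-\Delta)}\qquad(0<\Delta<1),$$
where $\kappa<1$ is an absolute constant. A constant-factor version also appears in the joint paper of the four authors (CCC 2018).

We determine the exponents at the end $\Delta\to0$ of this trade-off. Theorem 12 is the example, Theorem 13 is the matching simulation, and Corollary 14 combines them.

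Several ideas are borrowed. Our protocol sends the nearest centre of a covering, as in random access codes (Ambainis, Nayak, Ta-Shma and Vazirani, STOC 1999) and in the separation for partial XOR functions by Podolskii and Sluch (arXiv:2310.20606). For the addressing function, this gains only a logarithmic factor in the error.

The use of local testability and hypercontractivity to control light words is due to Barak, Gopalan, Håstad, Meka, Raghavendra and Steurer (arXiv:1111.0405); see also Gopalan, Vadhan and Zhou (arXiv:1308.5158). Their Reed–Muller codes have too much redundancy for our purpose, so we build another code. It draws on tensor testing (Ben-Sasson and Sudan), the sum-check protocol (Lund, Fortnow, Karloff and Nisan) and proof composition (Arora and Safra).

We use three known facts.

**Fact 2** (Kannan et al., proof of Theorem 3.4). Let $V\le\mathbb F_2^n$ and $\gamma=\sum_{S\in V^\perp}\hat f(S)^2$. The best sketch with kernel $V$ has error between $(1-\sqrt\gamma)/2$ and $(1-\gamma)/2$.

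**Fact 3** (Bonami's inequality). If $\mathcal U$ is a finite family of sets of size at most $\rho$, then at most $9^\rho|\mathcal U|^2$ ordered quadruples from $\mathcal U$ have empty symmetric difference.

**Fact 4** (Polishchuk and Spielman, STOC 1994, bivariate testing theorem). Let $Y$ be a finite subset of a field, with $|Y|\ge10D$, and let $\delta\le1/10$. Let $a_y,b_y$ $(y\in Y)$ be univariate polynomials of degree less than $D$. Suppose that $a_y(y')\ne b_{y'}(y)$ for less than a $\delta^2$ fraction of the pairs $(y,y')\in Y^2$. Then some bivariate polynomial $x$ of individual degrees less than $D$ satisfies $x(y,y')=a_y(y')=b_{y'}(y)$ for all but a $2\delta^2$ fraction of the pairs.

## 1 Notation

Let $\ell$ be a sufficiently large integer, and put
$$T=2^\ell,\qquad \Lambda=2^{\ell^{0.995}}=T^{o(1)}.$$
Fix a prime $p$ with $2^{\ell^{0.6}}\le p\le 4\cdot2^{\ell^{0.6}}$. Let $F$ be the extension of $\mathbb F_p$ of degree $\lceil2\ell^{0.38}\rceil$, so that $|F|\ge2^{2\ell^{0.98}}$.

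We identify subsets of a finite set $X$ with vectors in $\mathbb F_2^X$. Thus a sum of sets is their symmetric difference. For a map $\phi$ on $X$, the *projection* $\phi_*S$ is the set of points with an odd number of preimages in $S$. It is linear in $S$, respects composition of maps, and satisfies $|\phi_*S|\le|S|$.

An element of $S$ *collides* under $\phi$ if another element of $S$ has the same image. A finite family of maps $(\phi_\sigma)$ is *lossless* if, whenever $|S|\le T$, the expected number of colliding elements for a uniform $\sigma$ is at most $|S|/\ell$. For such a family,
$$|S|\le T\ \text{ and }\ (\phi_\sigma)_*S=\emptyset\text{ for all }\sigma\quad\Longrightarrow\quad S=\emptyset.\tag{1}$$

The next claim is a form of the theorem of Kalev and Ta-Shma ("Unbalanced expanders from multiplicity codes", RANDOM 2022). We include a proof by their method.

**Claim 5.** Let $K$ be a finite field of characteristic $p$, and let $Y\subseteq K$. Let $D,s,h$ be positive integers with $D\le p$ and $h^s>2T$. Let $S$ be a set of at most $T$ polynomials in $u$ of degree less than $D$, with coefficients in a finite-dimensional $K$-space. Summed over $y\in Y$, the number of elements of $S$ that collide modulo $(u-y)^s$ is at most $4shD|S|$. In particular, these reductions are lossless if $|Y|\ge4shD\ell$.

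**Proof.** Identify the coefficient space with an extension field of $K$. Assume $S\neq\emptyset$ and put $A=shD$. Consider polynomials $Q(u,z_0,\dots,z_{s-1})$ of degree less than $A$ in $u$ and less than $h$ in each $z_i$. Write
$$Q[g]=Q(u,g,g',\dots,g^{(s-1)}).$$
This has degree less than $2A$. Since $Ah^s>2A|S|$, some nonzero $Q$ has $Q[g]=0$ for all $g\in S$. Choose one of least total degree in $z$. That degree is positive.

Some $\partial Q/\partial z_j$ is nonzero. Otherwise $Q=\sum_{i<p}u^iQ_i^p$, each $Q_i$ also vanishes on $S$, and a nonzero $Q_i$ contradicts minimality. Take the largest such $j$, and put $P=\partial Q/\partial z_j$. By minimality, $P[g]\ne0$ for some $g\in S$.

Suppose that $\tilde g\in S\setminus\{g\}$ and that $\tilde g-g$ vanishes to order exactly $e\ge s$ at $y$. Since $e<p$, the derivative $\delta_i=(\tilde g-g)^{(i)}$ vanishes to order exactly $e-i\ge1$ for $i<s$. Expand $0=Q[\tilde g]-Q[g]$ in the $\delta_i$. One term is $P[g]\delta_j$. Every other term contains some $\delta_i$ with $i<j$, or $\delta_j^2$, or some $\delta_i^p$ with $i>j$. All these terms vanish to order greater than $e-j$. Hence $P[g](y)=0$.

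Thus $g$ collides for fewer than $2A$ values of $y$. Remove $g$ and repeat. If $n_y$ is the number of distinct residues of $S$ modulo $(u-y)^s$, we obtain $\sum_y(|S|-n_y)\le2A|S|$. At most $2(|S|-n_y)$ elements collide at $y$. $\square$

## 2 Relating Sparse Sets to Their Projections

We construct a short list of projections with the following property: whenever all of them are small, they are the projections of one small set.

A *grid* with $t$ directions, $3\le t\le \ell/2$, consists of a finite vector space $X$ and, for each direction, a finite set of *seeds*. Each seed names a subspace of $X$. A *face* $\tau$ fixes a seed in some directions and leaves the others free. Let $X_\tau$ be the quotient of $X$ by the sum of the subspaces named in $\tau$. Faces with two, one and zero free directions are *planes*, *lines* and *points*.

Fixing one more seed $\sigma$ gives a quotient map $X_\tau\to X_{\tau,\sigma}$. For $\sigma,\sigma'$ in different directions, elements of $X_{\tau,\sigma}$ and $X_{\tau,\sigma'}$ are *compatible* if they have the same image in $X_{\tau,\sigma,\sigma'}$. The grid is *good* if every face $\tau$ satisfies two conditions.

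- **(G1)** In each free direction, the maps $X_\tau\to X_{\tau,\sigma}$ are lossless.
- **(G2)** Take any three free directions, and call them $1,2,3$. Let $z^1\in X_{\tau,\sigma_1}$ be given for one seed $\sigma_1$. Let $z^2_{\sigma_2}\in X_{\tau,\sigma_2}$ and $z^3_{\sigma_3}\in X_{\tau,\sigma_3}$ be given for all $\sigma_2,\sigma_3$. Suppose that the three elements are pairwise compatible for all but a $6/\ell$ fraction of the pairs $(\sigma_2,\sigma_3)$. Then some $x\in X_\tau$ maps to $z^2_{\sigma_2}$ for at least $9/10$ of the $\sigma_2$, and to $z^3_{\sigma_3}$ for at least $9/10$ of the $\sigma_3$.

Applying (G1) to successive images of a set $S$ with $|S|\le T$ shows that
$$\text{fixing }j\text{ directions at random makes at most }j|S|/\ell\text{ elements collide, in expectation.}\tag{2}$$
In particular, a nonempty $S\subseteq X$ of size at most $T$ has a nonempty projection on some plane.

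A family of sets $\alpha_\tau\subseteq X_\tau$, one for each plane, is *consistent* if any two planes containing a common line give the same projection on that line.

**Claim 6.** In a good grid, let $(\alpha_\tau)$ be a consistent family of sets of size at most $B$, where $6^tB\le T$. Then it is the family of projections of a set $\mu\subseteq X$ with $|\mu|\le6^tB$.

**Proof.** Consistency defines a set on every line. It also defines one on every point, since two lines through a point lie in a common plane. We extend the family to faces with more free directions, one direction at a time. The family will remain closed under projection, and each stage will multiply the size bound by at most $6$.

Let $\tau$ have at least three free directions, and let $B'$ bound the sets already defined. Choose three free directions. Write $\alpha^i_\sigma$ for the set on the face $(\tau,\sigma)$ in direction $i$, and put $w_i=\mathbb E_\sigma|\alpha^i_\sigma|$. Relabel so that $w_1$ is largest, and suppose that $w_1>0$.

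Fix $(\sigma_1,\sigma_2,\sigma_3)$. Call $z\in\alpha^1_{\sigma_1}$ *isolated* if its image in $X_{\tau,\sigma_1,\sigma_2,\sigma_3}$ has exactly one preimage in each of the three sets $\alpha^i_{\sigma_i}$. These sets have the same projection there. So if $z$ does not collide and is not isolated, then a colliding element of one of the other two sets has the same image as $z$. Distinct such $z$ have distinct images. By (2), the expected number of elements that are not isolated is therefore at most
$$\frac2\ell(w_1+w_2+w_3)\le\frac{6w_1}{\ell}.$$
Hence there are $\sigma_1$ and $z^1\in\alpha^1_{\sigma_1}$ such that $z^1$ is isolated for all but a $6/\ell$ fraction of the pairs $(\sigma_2,\sigma_3)$.

For such a pair, let $z^2,z^3$ be the other two preimages. The image of $z^1$ in $X_{\tau,\sigma_1,\sigma_2}$ belongs to the projection of $\alpha^1_{\sigma_1}$. It therefore has a preimage in $\alpha^2_{\sigma_2}$, which can only be $z^2$. The same argument for the other pairs shows that $z^1,z^2,z^3$ are pairwise compatible. Moreover, $z^2$ is the only element of $\alpha^2_{\sigma_2}$ compatible with $z^1$, so it depends only on $\sigma_2$. Likewise $z^3$ depends only on $\sigma_3$. Define these elements arbitrarily for the remaining seeds, which form at most a $6/\ell$ fraction.

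By (G2), some $x\in X_\tau$ maps into at least $7/8$ of the sets in each of directions $2$ and $3$. Add the projections of $\{x\}$ to all the sets in the three directions. This preserves their agreement on common faces. It changes $w_1+w_2+w_3$ by at most $1-\frac34-\frac34=-\frac12$.

After at most $6B'$ repetitions all these sets are empty, and no set ever has size above $7B'\le T$. Let $\alpha_\tau$ be the sum of the singletons used. It projects correctly in the three chosen directions. On a face $(\tau,\sigma)$ in any other direction, its projection and the given set have the same further projections in direction $1$. They are therefore equal, by (1). $\square$

We use two kinds of grid.

- A *tensor grid* has parameters $s\le D\le p$ and $h^s>2T$, and a seed set $Y\subseteq F$ with $|Y|\ge4shD\ell$. Its space consists of the polynomials in $F[u_1,\dots,u_t]$ of individual degrees less than $D$. Fixing $y$ in direction $i$ reduces modulo $(u_i-y)^s$.

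- An *additive grid* has parameters $s+r\le\ell$ with $h_0^s>2T$, where $h_0=\lfloor p/(8\ell^3)\rfloor$. Its space is $G\oplus H^t$, where $G=\mathbb F_p[u]_{<s}$ and $H=u^s\mathbb F_p[u]_{<r}$. A seed is a linear map $c:H\to G$. Fixing it in direction $i$ replaces the coordinates $(z,b_i)\in G\oplus H$ by $z+c(b_i)$. Each direction has the $p$ *ordinary* seeds $b\mapsto b\bmod(u-y)^s$, for $y\in\mathbb F_p$, and at most one arbitrary *extra* seed.

**Claim 7.** Both kinds of grid are good.

**Proof.** For a tensor grid, (G1) is Claim 5. For (G2), view elements of $X_\tau$ as polynomials in $u_2,u_3$, and identify their coefficient space with an extension field of $F$. Apply Fact 4 to $a_y=z^2_y(y,\cdot)$ and $b_{y'}=z^3_{y'}(\cdot,y')$, with $\delta^2=7/\ell$. Let $x$ be the resulting polynomial.

For all but an $O(1/\ell)$ fraction of the $y'$, the polynomials $b_{y'}$ and $x(\cdot,y')$ agree at $D$ points and so are equal. For all but an $O(1/\ell)$ fraction of the $y$, the element $z^2_y$ is compatible with $z^3_{y'}$ for at least $D$ of these $y'$. For such $y$,
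$$z^2_y(u_2,y')\equiv x(u_2,y')\pmod{(u_2-y)^s}$$
at $D$ values of $y'$, so $x$ maps to $z^2_y$. Direction $3$ is symmetric.

For an additive grid, split $S$ according to the free coordinates other than $b_i$. On each part, an ordinary seed reduces the polynomial $z+b_i$ modulo $(u-y)^s$. By Claim 5, the ordinary seeds cause at most $4\ell^2h_0|S|\le p|S|/(2\ell)$ collisions in total. The extra seed causes at most $|S|$. This gives (G1).

For (G2), note that compatible elements $z^2,z^3$ have the same coordinate $b_1$. Hence there is a value $b$ such that, for all but a $12/\ell$ fraction of the pairs, the three elements are pairwise compatible and $z^2,z^3$ both have $b_1=b$. An element is determined by $b_1$ together with its image after fixing $\sigma_1$. So the unique $x$ that has $b_1=b$ and maps to $z^1$ also maps to $z^2$ and $z^3$ for all these pairs. $\square$

A *system* over a field $K$ has variables $S_v$, each ranging over the subsets of a $K$-space $X_v$. Its equations have the form
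$$\sum_j(\phi_j)_*S_{v_j}=\emptyset,\tag{3}$$
where the $\phi_j$ are affine maps into a common $K$-space. Its *size* is the number of variables plus the number of terms. Its *width* is the largest dimension of any space in it. The *height* of a solution is $\max_v|S_v|$.

**Claim 8.** Let $\sqrt T\le k\le T$. There are a set $X$ with $|X|\ge2^k$, a number $L=k\,2^{\pm O(\sqrt\ell\log\ell)}$, a system over $F$ of size and width $2^{O(\sqrt\ell\log\ell)}$, and an $\mathbb F_2$-linear map $\Phi$ from subsets of $X$ to solutions, such that:

1. The height of $\Phi(\mu)$ is at most $L|\mu|$. It is at least $L|\mu|/2$ if $|\mu|\le T$.
2. Every solution of height at most $T/\sqrt\Lambda$ equals $\Phi(\mu)$ for some $\mu$ with $|\mu|\le T$.

**Proof.** Take the tensor grid with
$$t=\lceil\sqrt\ell\rceil,\quad D=\lceil k^{1/t}\rceil,\quad s=\ell+2,\quad h=2,\quad |Y|=8sD\ell.$$
Let $X$ be its space, and put $L=|Y|^{t-2}$.

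Using Taylor coefficients, identify the spaces of all planes with free directions $i,j$ with one space $W_{ij}$ of dimension $s^{t-2}D^2$. Similarly identify the spaces of all lines in direction $j$ with one space $W_j$. Fixing $y$ in direction $i$ is then a linear map $W_{ij}\to W_j$ that does not depend on the other seeds.

There is one variable $S_{ij}\subseteq F^{t-2}\oplus W_{ij}$ for each unordered pair of directions. The first component records the seeds of a plane. In $\Phi(\mu)$, the slice of $S_{ij}$ over a tuple in $Y^{t-2}$ is the projection of $\mu$ on that plane. All other slices are empty.

Let $\phi^j_{i,y}:F^{t-2}\oplus W_{ij}\to F^{t-1}\oplus W_j$ insert $y$ as seed $i$ and project the second component. For all distinct $i,i',j$, impose
$$\sum_{y\in Y}(\phi^j_{i,y})_*S_{ij}+\sum_{y\in Y}(\phi^j_{i',y})_*S_{i'j}=\emptyset.\tag{4}$$
Every $\Phi(\mu)$ satisfies these equations. The numerical bounds follow from the choice of parameters, and part 1 follows from (2).

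For part 2, consider a slice of $S_{ij}$ whose seed $i'$ lies outside $Y$. The second sum in (4) has no elements with that seed. So all projections of the slice in direction $i$ are empty, and the slice is empty by (1). On the remaining slices, (4) expresses consistency. Apply Claim 6. $\square$

It remains to shrink the spaces to about $T$ elements each. Suppose that every variable of a new system is obtained by projecting one variable of an old system. We call the new system a *refinement with loss $\Gamma$* if these projections have three properties:

- They send solutions to solutions.
- They send nonzero solutions of height at most $T$ to nonzero solutions.
- Every new solution of height $B\le T/\sqrt\Lambda$ is the image of an old solution of height at most $\Gamma B$.

One example is *padding*. Embed $X_v$ in a larger space, choose a linear retraction $\pi$ onto $X_v$, and compose the old maps with $\pi$. Add the equation $S_v+\pi_*S_v=\emptyset$, which says exactly that $S_v\subseteq X_v$. Padding has loss $1$ and at most triples the size.

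**Claim 9.** Put $s=\lceil\ell^{0.02}\rceil$. Consider a system over $F$ of size at most $2^{\ell^{0.985}}$ and width $m$, where $(4s)^6\le m\le2^{\ell^{0.55}}$. It has a refinement over $F$ with loss $6^3$ and width at most $m^{5/6}$, whose size is larger by a factor $2^{O(\ell^{0.98})}$.

**Proof.** Put $D=\lceil m^{1/3}\rceil$ and $h=\lceil(4T)^{1/s}\rceil$. Choose $Y\subseteq F$ with $|Y|=4shD^3\ell\le2^{2\ell^{0.98}}$. Pad every $X_v$ to the space of a tensor grid with three directions and these parameters. Introduce a variable for each plane of each grid, together with the consistency equations.

Write $J_y$ for reduction modulo $(u-y)^s$. Identify the target of each old equation with a space of polynomials of degree less than $D^3\le p$. For each old term $\phi_*S_v$ and each $y'\in Y$, consider the affine map $g=J_{y'}\circ\phi:X_v\to F^s$.

View $x\in X_v$ as a list of $D^2$ polynomials $x_a(u)$ in the first variable. There are polynomials $q_a$ of degree less than $D$, with coefficients in $F^s$, such that
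$$g(x)=g(0)+[u^{D-1}]P_g(x),\qquad P_g(x)=\sum_aq_a(u)x_a(u).\tag{5}$$
Indeed, take the coefficient of $u^{D-1-i}$ in $q_a$ to be the vector multiplying $[u^i]x_a$ in $g$. Also, $J_y(P_g(x))$ is a linear function $\psi_{g,y}$ of the image of $x$ in the plane with first seed $y$.

Introduce a variable $Z_g$ standing for $(P_g)_*S_v$. Writing $\alpha_{v,y}$ for the variable of that plane, impose
$$(J_y)_*Z_g+(\psi_{g,y})_*\alpha_{v,y}=\emptyset\qquad(y\in Y).\tag{6}$$
Finally, replace each old equation by its projections under all $J_{y'}$, expressed in the variables $Z_g$ by (5).

The new width is at most $sD^2\le4sm^{2/3}\le m^{5/6}$, and the size grows by a factor $O(|Y|^2)$. The first property of a refinement holds by construction, and the second holds by (2).

For the third, take a new solution of height $B\le T/\sqrt\Lambda$. Claim 6 gives sets $S_v$ of size at most $6^3B$ with the prescribed projections on the planes. By (6) and (1), $Z_g=(P_g)_*S_v$. The left side of each old equation therefore has empty projection under every $J_{y'}$. Its size is at most $T$, so it is empty by (1). $\square$

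**Claim 10.** A system over $\mathbb F_p$ of size at most $2^{\ell^{0.985}}$ and width $O(\sqrt\ell)$ has a refinement with loss $2^{O(\ell^{0.2})}$ and with $2^{O(\ell^{0.99})}$ variables, each on a space of at most $T\,2^{O(\ell^{0.99})}$ elements.

**Proof.** Let $s_0$ be least with $h_0^{s_0}>2T$. Then $s_0=O(\ell^{0.4})$, and
$$p^{s_0}\le(16\ell^3)^{s_0}\cdot2Th_0=T\,2^{O(\ell^{0.6})}.$$
Put $r=\lceil\ell^{0.39}\rceil$, $s=s_0+r$ and $t=\lceil\ell^{0.2}\rceil$. Pad every $X_v$ to dimension $s+tr\le\ell$. Identify the target of each equation with a space of polynomials of degree less than $\ell$. By Claim 5, the reductions $J_y$ modulo $(u-y)^{s_0}$, for $y\in\mathbb F_p$, are lossless on it.

Fix $v$. For each term $\phi_*S_v$ and each $y$, put $g=J_y\circ\phi$, and let $g^0$ be its linear part. The row spaces of all these $g^0$ together contain fewer than $p^s$ functionals. A fixed nonzero functional vanishes on a random $s$-dimensional subspace with probability at most $p^{-s}$. Hence some $s$-dimensional $G\le X_v$ has $g^0(G)=g^0(X_v)$ for every $g$.

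Write $X_v=G\oplus H^t$ as in an additive grid. For each $g$, we can now choose linear maps $c_1,\dots,c_t:H\to G$ with
$$g(z,b_1,\dots,b_t)=g\Big(z+\sum_ic_i(b_i),\,0,\dots,0\Big).$$
Thus, in the additive grid with extra seeds $c_1,\dots,c_t$, the map $g$ factors through a point, and hence through a plane.

Take one such grid for each $g$, as well as the grid without extra seeds. Introduce a variable for every plane, sharing the planes whose seeds are all ordinary. Impose consistency within each grid. Replace each old equation by its projections under all $J_y$, writing each term as a projection from the appropriate plane.

Each grid has at most $t^2(p+1)^t=2^{O(\ell^{0.8})}$ planes, and the space of each plane has $p^{s_0+3r}$ elements. This gives the stated bounds. The first two properties of a refinement hold as before.

For the third, apply Claim 6 in each grid. For a fixed $v$, the resulting sets agree on all ordinary planes, so they are equal by (2). Call this set $S_v$. Its size is at most $6^tB$. The old equations follow from their projections by (1). $\square$

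**Theorem 11.** Let $\sqrt T\le k\le T$. There are a set $X$ with $|X|\ge2^k$ and a linear map $E:\mathbb F_2^X\to\mathbb F_2^M$, with $M\le\Lambda T$, having the following properties. Here $|\cdot|$ denotes Hamming weight.

1. $|E(\{x\})|\le\Lambda k$ for every $x\in X$.
2. Every $w$ in the image of $E$ with $|w|\le T/\Lambda$ equals $E(\mu)$ for some $\mu$ with $|\mu|\le\Lambda|w|/k$.
3. $E(\mu)\ne0$ whenever $0<|\mu|\le T/(\Lambda k)$.

**Proof.** Start from Claim 8. Apply Claim 9 until the width is $O(\ell^{0.12})$. This takes $O(\log\ell)$ rounds, so the size stays below $2^{O(\ell^{0.98}\log\ell)}\le2^{\ell^{0.985}}$. Over $\mathbb F_p$ the width is now $O(\ell^{0.12}\cdot\ell^{0.38})=O(\sqrt\ell)$, so Claim 10 applies. The total loss is $\Gamma=2^{O(\ell^{0.2})}$.

Let $E(\mu)$ list the indicator vectors of the final sets obtained from $\Phi(\mu)$. Claim 10 and part 1 of Claim 8 give the bound on $M$ and property 1.

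A word $w$ as in property 2 is a final solution of height at most $|w|$. Lift it through the refinements. All heights stay below $\Gamma|w|\le T/\sqrt\Lambda$. By Claim 8, the lift is $\Phi(\mu)$ with $|\mu|\le2\Gamma|w|/L\le\Lambda|w|/k$.

In property 3, $\Phi(\mu)$ is nonzero and has height at most $T$. It therefore stays nonzero through every refinement. $\square$

## 3 Relating the Two Errors at Nearly Equal Cost

We now turn the code into a Boolean function. A protocol can save $k$ bits using any $2^k$ light words. A sketch would need a whole subspace consisting largely of light words.

**Theorem 12.** Fix $\beta\in[\frac12,1)$. For every sufficiently large $n$ there are $f:\mathbb F_2^n\to\{+1,-1\}$ and $\epsilon=n^{\beta-1+o(1)}$ such that
$$D^{lin,U}_{1/2-1/n}(f)\ \ge\ D^{\to,U}_\epsilon(f^+)+n^\beta.$$

**Proof.** Take the largest $\ell$ with $2\Lambda T\le n$, so that $T=n^{1-o(1)}$. Put $k=\lceil3n^\beta\rceil$. Then $\sqrt T\le k\le T/(2\Lambda)$. Let $C$ be the image of the map $E$ of Theorem 11, and let $d=\dim C$. By property 3, the set $A=\{E(\{x\}):x\in X\}$ has at least $2^k$ elements.

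*Light words in a subspace.* Call $w\in C$ *light* if $|w|\le T/(4\Lambda^2)$. By property 2, each light word has a preimage of size at most
$$\rho=\frac{T}{4\Lambda k}\le\frac{k}{4\Lambda}.$$
By property 3, four light words sum to zero only if these preimages do.

Let $V_0\le C$ have dimension at least $k/3$, and let $\mathcal U$ be its set of light words. By Cauchy–Schwarz, $\mathcal U$ has at least $|\mathcal U|^4/|V_0|$ quadruples summing to zero. Fact 3 now gives
$$\frac{|\mathcal U|}{|V_0|}\le3^\rho|V_0|^{-1/2}\le2^{-k/7}.\tag{7}$$

*The function.* Put $\theta=4\Lambda^3/T$. For each $z\in\mathbb F_2^{12\ell}$, independently choose a uniform sign $b_z$ and a vector $S_z\in\mathbb F_2^M$ with independent Bernoulli$(\theta)$ entries. Define
$$f(z,v)=b_z(-1)^{\langle S_z,v\rangle}\qquad(v\in C).$$
This function has $N=12\ell+d\le n$ input bits. Adding dummy variables changes neither complexity measure, by averaging, so we may work on $N$ bits.

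Let $r(\zeta,w)=\mathbb E_{z,v}[f(z,v)f(z+\zeta,v+w)]$. For $\zeta\ne0$, grouping $z$ with $z+\zeta$ writes $r(\zeta,w)$ as an average of $T^{12}/2$ independent variables in $[-1,1]$, each of mean zero. For $\zeta=0$, it is an average of $T^{12}$ independent signs of mean $(1-2\theta)^{|w|}$.

By Hoeffding's inequality, each value deviates from its mean by more than $T^{-5}$ with probability at most $2e^{-T^2/4}$. There are at most $2^{2\Lambda T}$ values. We can therefore fix $f$ so that, for all $w\in C$ and $\zeta\ne0$,
$$|r(\zeta,w)|\le T^{-5},\qquad \big|r(0,w)-(1-2\theta)^{|w|}\big|\le T^{-5}.\tag{8}$$

*The protocol.* Some $d\,2^{d-k}$ translates of $A$ cover $C$, since that many random translates miss a given point with probability at most $e^{-d}<2^{-d}$. On input $(z,v)$, Alice sends $z$ and the index of a translate $v_0+A$ containing $v$. This costs at most $N-k+2\ell$ bits. On input $(z',v')$, Bob outputs $f(z+z',v_0+v')$.

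By property 1, $|v+v_0|\le\Lambda k$. So by (8), the error for each input of Alice is
$$\frac{1-r(0,v+v_0)}2\le\theta\Lambda k+T^{-5}\le\frac{5\Lambda^4k}{T}=:\epsilon,$$
and $\epsilon=n^{\beta-1+o(1)}$.

*The sketches.* A sketch with at most $N-k/2$ parities has a kernel $V$ of dimension at least $k/2$. Then $V_0=\{w:(0,w)\in V\}$ has dimension at least $k/2-12\ell\ge k/3$. A word $w$ that is not light has $(1-2\theta)^{|w|}\le e^{-2\Lambda}$. Hence (7) and (8) give
$$\sum_{S\in V^\perp}\hat f(S)^2=\mathbb E_{(\zeta,w)\in V}\,r(\zeta,w)\le T^{-5}+2^{-k/7}+e^{-2\Lambda}\le T^{-4}.$$
By Fact 2, the sketch has error at least $\frac12-\frac1{2T^2}>\frac12-\frac1n$. The two costs therefore differ by at least $k/2-2\ell\ge n^\beta$. $\square$

The next theorem shows that the exponent of $\epsilon$ in Theorem 12 is optimal for every $\beta$. The first phase of its proof is a greedy choice of parities in the spirit of Sanyal's algorithm, and the resulting trade-off parallels the threshold-rank bound of Arora, Barak and Steurer (FOCS 2010). The second phase discards parities again, and this produces the square root.

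**Theorem 13.** Let $f$ be any Boolean function, let $\epsilon>0$, and suppose that $c=D^{\to,U}_\epsilon(f^+)\ge1$. For every integer $0\le k\le c$,
$$D^{lin,U}_{\epsilon'}(f)\le c+k,\qquad\text{where }\ \epsilon'=\frac{40\,\epsilon\,c}{k+\sqrt c}.$$

**Proof.** Draw $S$ with probability $\hat f(S)^2$. For a vector $w$ and a subspace $V$, put
$$\omega(w)=\Pr_S[\chi_S(w)=-1]=\Pr_x[f(x)\ne f(x+w)],\qquad\eta(V)=\Pr_S[S\notin V^\perp].$$
Let $x$ be uniform, let $x'$ be uniform among the inputs with the same message as $x$, and put $\xi=x+x'$. Bob answers identically on $x$ and $x'$, so $\mathbb E\,\omega(\xi)\le2\epsilon$. Each message contributes at most $|V|/2^n$ to $\Pr[\xi\in V]$. Thus
$$\Pr[\xi\in V]\le2^{c-\operatorname{codim}V}.\tag{9}$$
The event $\mathcal E=\{\omega(\xi)\le4\epsilon\}$ has probability at least $\frac12$. Put $q=(k+\sqrt c)/(8(c+1))\le\frac14$.

*Phase 1.* Start from $V=\mathbb F_2^n$, and suppose that $\eta(V)>4\epsilon/q$. Every $w$ with $\omega(w)\le4\epsilon$ then satisfies $\Pr[\chi_S(w)=-1\mid S\notin V^\perp]\le q$. By averaging, some $S\notin V^\perp$ has
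$$\Pr[\mathcal E,\ \xi\in V\cap S^\perp]\ge(1-q)\Pr[\mathcal E,\ \xi\in V].$$
Replace $V$ by $V\cap S^\perp$, and repeat until $\eta(V)\le4\epsilon/q$. If this takes $d$ steps, then (9) gives $\frac12(1-q)^d\le2^{c-d}$. Since $\log_2(1-q)\ge-2q$,
$$d\le\frac{c+1}{1-2q}\le(c+1)(1+4q)=c+1+\frac{k+\sqrt c}2.$$

*Phase 2.* Suppose that $\operatorname{codim}V>c+k$. By (9), $\Pr[\xi\notin V]\ge\frac12$, so some $w\notin V$ has $\omega(w)\le4\epsilon$. Adjoining $w$ to $V$ lowers the codimension by one and raises $\eta(V)$ by at most $4\epsilon$. Repeat until the codimension is at most $c+k$.

This phase is needed only if $k\le\sqrt c$. It then takes at most $1+\sqrt c/2\le3c/(k+\sqrt c)$ steps. By Fact 2, the final sketch has error at most
$$\frac{\eta(V)}2\le\frac{16\epsilon(c+1)+6\epsilon c}{k+\sqrt c}\le\epsilon'.\qquad\square$$

Combining Theorems 12 and 13 gives the following.

**Corollary 14.**

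1. Every $n$-bit function satisfies $D^{lin,U}_{1/3}(f)\le D^{\to,U}_{1/(120\sqrt n)}(f^+)$. For every $\gamma>0$ and all large $n$, this fails for some $f$ if $1/(120\sqrt n)$ is replaced by $n^{-1/2+\gamma}$.
2. For all $f$, $\epsilon>0$ and $R\ge40$,
$$D^{lin,U}_{R\epsilon}(f)\le\Big(1+\frac{40}R\Big)D^{\to,U}_\epsilon(f^+).$$
For all constants $\gamma,a>0$ and all large $R$, there are $f$ and $\epsilon$ with
$$D^{lin,U}_{R\epsilon}(f)>\big(1+R^{-1-\gamma}\big)D^{\to,U}_\epsilon(f^+)+R^a.$$

**Proof.** If a protocol of cost $c=0$ has error at most $\epsilon$, then so does a constant sketch. For $c\ge1$, the upper bounds are Theorem 13 with $k=0$ and with $k=\lfloor40c/R\rfloor$, using $c\le n$ in the first case. The lower bound in part 1 is Theorem 12 with $\beta=\frac12$.

For the lower bound in part 2, choose $\beta\in[\frac12,1)$ with $\beta/(1-\beta)>a$. Apply Theorem 12 with $n=\lceil R^{(1+\gamma/2)/(1-\beta)}\rceil$. For large $R$ we have $R\epsilon\le\frac13$ and $n^\beta>nR^{-1-\gamma}+R^a$. Since $D^{\to,U}_\epsilon(f^+)\le n$, the bound follows. $\square$

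In Sanyal's parameters, $R=2/\Delta$. So as $\Delta\to0$, the factor $1/(\kappa(1-\Delta))$ in his Theorem 8 can be lowered to $1+20\Delta$, but not to $1+\Delta^{1+\gamma}$ for any fixed $\gamma>0$. The examples have $n$ polynomial in $R$, of arbitrarily large fixed degree. We make no claim that the exponent is tight for fixed $R$ as $n\to\infty$.
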